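# Adversarial Online Regression with Few Updates and Few Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard learners with logarithmic regret on adversarial data keep changing their model, and in a network every change costs communication. We show that almost all of these changes are unnecessary. For the square loss and any finite class $\mathcal F$, there is a randomized learner that, on every sequence of length $T$ fixed in advance, has the optimal regret $O(\log|\mathcal F|)$ with high probability and updates its model only $\log|\mathcal F|\cdot\mathrm{polylog}(T)$ times. The result extends to the logarithmic loss, and to nonparametric classes at their minimax rates up to a logarithmic factor. In contrast, deterministic learners and learners that predict with mixtures need $\Omega(\sqrt T)$ updates even when $|\mathcal F|=2$. The general learner comes from a minimax argument. For decentralized online linear regression in dimension $d$ we give an explicit, efficient protocol. Its expected regret is polylogarithmic in $T$, and it sends only $O(d\log^5T)$ messages per link, in expectation, over the whole horizon.

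## 1 Introduction

In decentralized online learning, $N$ agents on a graph see local data, and each must predict well on the data of the whole network. Curved losses allow fast rates. Qiu, Zhang and Wan (2026) recently proved regret $O(Nd(1-\sigma_2)^{-1/2}\log^2T)$ for exp-concave losses and for linear regression, where $1-\sigma_2$ is the spectral gap. Their agents hold a model for a short block, agree on a new one, and repeat. Every link therefore carries order $T$ messages.

Behind this traffic lies a more basic requirement, which is that the model keeps changing. On benign data it need not change often. A learner for noiseless labels can update only after its mistakes (Littlestone, 1988), and $O(d\log T)$ updates suffice for a linear model with martingale noise (Abbasi-Yadkori et al., 2011). On adversarial data the published trade-offs are polynomial. With $C$ scheduled communication rounds, strongly convex losses force regret $\Omega(T/C)$ (Wan et al., 2022). With $C$ randomized switches, Sherman and Koren (2021) obtain $\widetilde O(T/C^2)$, which gives logarithmic regret only for $C\approx\sqrt T$. We ask:

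> *How many model updates, and how many messages, does logarithmic regret on adversarial data require?*

**Our contributions.** For regression, polylogarithmically many suffice.

- For the square loss and any finite class, we obtain regret $O(\log(|\mathcal F|/\delta))$ with probability $1-\delta$, using $O(\log^4T\cdot\log(T|\mathcal F|/\delta))$ updates (Theorem 1). We assume no convexity, parametrization or noise model. The same holds for the logarithmic loss with one more logarithmic factor. For infinite classes, both the regret and the number of updates are within logarithmic factors of a sequential chaining bound (Theorem 2). Thus the rule that a learner needs about as many updates as it has regret extends from noiseless to arbitrary labels.
- The number of updates in Theorem 1 is optimal up to logarithmic factors. Randomization and predictions outside the convex hull of $\mathcal F$ are both necessary (Theorem 3).
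- For decentralized linear regression on a graph of diameter $\Delta$, we obtain expected regret $O(\|u\|^2+N\Delta d\log^2T)$ against every $u\in\mathbb R^d$, with $O(d\log^5T)$ expected messages per link (Theorem 4). When the data are split among agents, no protocol with so little communication has a high-probability guarantee of this kind (Theorem 5).

Theorems 1 and 2 are existence results, and we do not claim that their learners are efficient. We have not optimized the powers of $\log T$.

### 1.1 Related Works

**Decentralized online learning with limited communication.** Wan et al. (2024) and Qiu et al. (2026) combine blocking with accelerated gossip. Yang et al. (2026) shorten the messages by compression. The lower bound of Wan et al. (2022) builds its losses from the communication schedule, so it does not cover schedules hidden from the adversary. Event-triggered synchronization appears in Kamp et al. (2014). Wang et al. (2020) use it to make communication nearly independent of $T$ under a stochastic linear model. We assume no such model.

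**Online learning with few switches.** For experts with linear losses, optimal regret needs order $\sqrt T$ switches (Geulen et al., 2010; Altschuler and Talwar, 2018). Chen et al. (2020) treat convex losses and adaptive adversaries. The closest works are Sherman and Koren (2021) and Agarwal et al. (2023), on convex and strongly convex losses against oblivious adversaries. Their decisions stay in the comparator domain, a restriction under which Theorem 3 rules out our bounds.

**Sources of the techniques.** We use minimax duality as in Abernethy et al. (2009). The dyadic decomposition in Lemma 1 follows Peligrad, Utev and Wu (2007), and the notation $\trianglelefteq$ is adapted from Koolen et al. (2016). Restarts paid for by negative regret appear in Luo et al. (2018). The experts used for Theorem 2 are those of Ben-David et al. (2009) and Rakhlin et al. (2010). Section 4 draws on prediction at random time scales (Drucker, 2013) and randomized multilevel estimation (Rhee and Glynn, 2015).

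## 2 Preliminaries

A *model* is a function from an arbitrary feature space $\mathcal X$ to predictions. In round $t\in[T]$, where $T\ge3$, the learner announces a model $p_t$, then sees $(x_t,y_t)$ and suffers $\ell_t(p_t)$. We consider two losses, each with a parameter $b$.

- *Square loss.* Predictions and labels lie in $[0,1]$, $\ell_t(p)=(p(x_t)-y_t)^2$, and $b=1$.
- *Logarithmic loss.* Predictions are distributions on the label set $[K]$, $\ell_t(p)=-\log p(y_t\mid x_t)$, and $b=\log(KT^2)$.

The regret against a class $\mathcal F$ of models is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(p_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f).$$
Round $t\ge2$ is an *update* if $p_t\ne p_{t-1}$, and $\chi_t$ is the indicator of this event, with $\chi_1=0$. The learner's models need not belong to $\mathcal F$.

**Assumption 1.** The data are arbitrary but are fixed before the learner draws its randomness.

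**Definition 1.** The sequential fat-shattering dimension $\mathrm{fat}_\alpha(\mathcal F)$ is the largest depth of a complete binary tree, with nodes labelled by pairs $(x,z)$, such that for every path some $f\in\mathcal F$ has $f(x)\ge z+\alpha/2$ at each right turn and $f(x)\le z-\alpha/2$ at each left turn.

**Other notations.** Let $J=\lceil\log_2T\rceil+1$, and write $a(I)=\sum_{t\in I}a_t$.

In the analysis the data have a finitely supported law $\mathbb P$. Then $\mathcal H_t$ is the history through round $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. A sequence is *predictable* if its $t$-th term is $\mathcal H_{t-1}$-measurable. A random interval is predictable if its indicator sequence is.

Fix a deterministic interval $I=(s,s']$. A sequence $(a_t)_{t\in I}$ is *$m$-capped* if $\mathbb E_r\,a(I')\le m$ for all $r\ge s$ and all predictable intervals $I'\subseteq(r,s']$. Replacing $a_t$ by $\mathbb E_{t-1}a_t$ does not affect this property.

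We write $X\trianglelefteq m$ if $\mathbb E_s e^{X/m}\le e$. By Jensen's inequality, such relations can be added and integrated, and they remain true when $m$ increases. By Markov's inequality, $X\trianglelefteq m$ implies $\mathbb P(X>m(1+u))\le e^{-u}$.

The following lemma turns bounds on conditional expectations into concentration. It is proved in Appendix A.

**Lemma 1.** *Let $\mu_t,v_t$ be predictable with $|\mu_t|\le v_t$ and $v(I)\le n\lambda$, where $n\ge2$ is an integer. Suppose that $a\mu_t-a^2v_t$ is $\lambda$-capped for every $a\in[-1,1]$. Then, for every $\varepsilon\in(0,1]$,*
$$|\mu(I)|-\varepsilon v(I)\ \trianglelefteq\ O(\lambda\log^3n)/\varepsilon .$$

## 3 Online Regression with Few Updates

We first give the upper bounds and their analysis, and then the lower bounds.

### 3.1 Upper Bound

By minimax duality (Lemma 5 in Appendix A), it suffices to design a learner for each known, finitely supported law $\mathbb P$ on sequences. This law may have arbitrary dependence across rounds.

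For the square loss, call every model *admissible*. For the logarithmic loss, call a model admissible if all its probabilities are at least $1/(KT^2)$. Given a price $\lambda\ge1/T$, let $p^\lambda$ be a predictable sequence of admissible models that minimizes
$$\mathbb E\sum_{t=1}^T\big(\ell_t(p_t)+\lambda\chi_t\big).\tag{1}$$
Only finitely many features occur under $\mathbb P$, and we give all models one fixed value elsewhere. The objective is lower semicontinuous on a compact set, so a minimizer exists. It does not depend on $\mathcal F$.

> **Algorithm 1** (for a known law $\mathbb P$)
>
> **Input:** an initial price $\lambda_0\ge1/T$ and an integer $n\ge1$.
>
> 1. For stages $i=0,1,\dots,i^*=\lceil\log_2(bT)\rceil$, play the models of $p^{\lambda_i}$, where $\lambda_i=2^i\lambda_0$. End the stage after the round in which $p^{\lambda_i}$ makes its $n$-th update within the stage.
> 2. If stage $i^*$ ends, or the history leaves the support of $\mathbb P$, keep the current model forever.

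Each $p^{\lambda_i}$ is simulated from round 1. On every sequence, Algorithm 1 makes at most $(n+1)(i^*+1)$ updates.

**Theorem 1.** *Consider either loss, a finite class $\mathcal F$, and $\delta\in(0,1)$. There is a randomized learner that always makes*
$$O\big(b\log^4T\cdot\log(T|\mathcal F|/\delta)\big)$$
*updates and that, on every sequence, satisfies with probability at least $1-\delta$*
$$\mathrm{Reg}_T\le2+8b\log(2|\mathcal F|/\delta).$$

For the square loss this is the optimal order of regret even when updates are unlimited. By discretizing the parameters, the theorem covers all classes that are Lipschitz in $d$ bounded parameters, including logistic regression and neural networks. The regret and the number of updates are then both $\widetilde O(d)$.

For a general class, let $d_j=\min\{T,\,1+\mathrm{fat}_{2^{-j}}(\mathcal F)\}$ and
$$\mathfrak R_T=\min_{0\le k\le J}\Big\{d_k+4^{-k}T+\sum_{j=k+1}^J2^{-j}\sqrt{Td_j}\Big\}.$$

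**Theorem 2.** *Consider the square loss, any class $\mathcal F$, and $\delta\in(0,1)$. There is a randomized learner that always makes $O(\mathfrak R_T\log^4T\cdot\log(T/\delta))$ updates and that, on every sequence, has regret $O(\mathfrak R_T\log(T/\delta))$ with probability at least $1-\delta$.*

A binary class of Littlestone dimension $d\ge1$ has $\mathfrak R_T=O(d)$. If $\mathrm{fat}_\alpha=O(\alpha^{-q})$, then $\mathfrak R_T$ is $O(T^{q/(q+2)})$ for $q<2$ and $O(T^{1-1/q})$ for $q>2$. These are the minimax rates of Rakhlin and Sridharan (2014).

### 3.2 Analysis of Algorithm 1

We outline the argument here. The complete proofs are in Appendix B.

Fix $\lambda$, write $p=p^\lambda$, and fix $I=(s,s']$. Applying one transformation to the model throughout an interval costs at most two extra updates, however long the interval is. Since $p$ minimizes (1), no such transformation can gain much.

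**Lemma 2.** *Let $\Psi$ be an $\mathcal H_s$-measurable map from models to models. For the square loss, $\Psi p$ may take arbitrary real values. Let $f$ be an $\mathcal H_s$-measurable admissible model. Then*

*(a) $\ell_t(p_t)-\ell_t(\Psi p_t)$ is $4\lambda$-capped;*

*(b) $\ell_t(p_t)-\ell_t(f)+\lambda\chi_t$ is $2\lambda$-capped.*

For the square loss we take $\Psi p=p+a(f-p)$, with $a$ of either sign and possibly much larger than one. Part (a) then limits, at every time scale, the predictable correlation between the residuals of $p$ and the direction $f-p$. Lemma 1 converts this into an exponential tail bound, which permits a union bound over $\mathcal F$. Part (b) shows that $p$ updates often only if it is far from $f$, and in that case it beats $f$.

To state the conclusion, define
$$X_t=\ell_t(p_t)-\ell_t(f),\qquad D_t=\mathbb E_{t-1}\big[X_t+X_t^2/(8b)\big].$$

**Lemma 3.** *There is $\Gamma=\Theta(b\log^3T)$, with $\Gamma\ge b$, such that for every $f$ as in Lemma 2,*
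$$D(I)+\tfrac{\lambda}{40}\chi(I)\ \trianglelefteq\ \lambda\Gamma .$$

A stage that uses up about $\Gamma\log|\mathcal F|$ updates therefore beats every comparator, by enough to pay for the next stage at twice the price. Since losses are bounded, the price doubles only $O(\log T)$ times.

### 3.3 Lower Bound

**Theorem 3.** *Consider the square loss and learners that make at most $C\ge1$ updates.*

*(a) If $m$ divides $T$ and $C\le m/8$, there is a class of size $2^m$ on which every learner has worst-case expected regret at least $T/8$.*

*Now let $\mathcal F$ consist of the two constants $\frac12\pm\frac1{40C}$.*

*(b) If $100C^2$ divides $T$, every learner with predictions in the convex hull of $\mathcal F$ has worst-case expected regret at least $T/(1600C^2)$.*

*(c) Every deterministic learner has worst-case regret at least $T/(1600C^2)$.*

Part (b) uses the block construction of Geulen et al. (2010). It shows that no way of thinning the updates of a Bayesian mixture can give Theorem 1. It also shows that the theorem cannot extend to all exp-concave losses on a constrained domain. The proof of (c) applies to randomized learners if the adversary sees their models, so Assumption 1 cannot be dropped. See Appendix B.1.

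## 4 Decentralized Online Linear Regression

The learner of Section 3 watches all the data to decide when to update. In a network no agent can do this. For linear regression, we show that local coin flips can trigger the updates.

We use the setting of Qiu et al. (2026), with Assumption 1. There are $N$ agents, $2\le N\le T$, on a connected graph of diameter $\Delta$. A message crosses one edge per round. In round $t$, agent $j$ sees $h_{t,j}\in\mathbb R^d$ and $y_{t,j}$, with $\|h_{t,j}\|\le1$ and $|y_{t,j}|\le1$. If agent $i$ holds the model $p_{t,i}$, its regret is
$$\mathrm{Reg}_{T,i}(u)=\sum_{t=1}^T\sum_{j=1}^N\Big[(p_{t,i}(h_{t,j})-y_{t,j})^2-(\langle u,h_{t,j}\rangle-y_{t,j})^2\Big].$$
Our models are clipped and piecewise linear, whereas theirs are clipped and linear. In place of a gossip matrix, we use the following.

**Assumption 2.** The agents share a random seed and know a spanning tree of depth at most $\Delta$.

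Split time into blocks of $L=4\Delta$ rounds. In each block the seed selects one of the $NL$ examples uniformly, and only that example is used for learning. Odd and even blocks run separate copies of Algorithm 2, as in Joulani et al. (2013) and Qiu et al. (2026). Each copy thus has a full block in which to communicate.

Let $[z]_a$ denote $z$ clipped to $[-a,a]$. Put $\rho=1/(NL)$, $q_j=2^{-j}$ for $0\le j<J$, and $q_J=0$. For $k,j\in[J]$, put
$$\kappa_k=\min\{1,\,54J^32^{1-k}\},\qquad\pi_{k,j}=\kappa_k/\max\{q_{j-1},\kappa_k\}.$$

> **Algorithm 2** (one copy, run in epochs)
>
> 1. At the start of an epoch, set $A=\rho I_d+\sum hh^\top$ and $\theta=A^{-1}\sum yh$, summing over the selected examples of earlier epochs.
> 2. Let $c(h)=h^\top A^{-1}h$. The *type* $k(h)$ is $0$ if $c(h)>1$, and otherwise is the largest $k\in[J]$ with $c(h)\le2^{1-k}$. For an example $(h,y)$, let $g=[y-\langle\theta,h\rangle]_2\,h$.
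> 3. For each $k,j\in[J]$, the selected type-$k$ examples of the epoch are divided into *windows* by major cuts, and the windows into *pieces* by minor cuts. Each window is independently *active* with probability $\pi_{k,j}$. Let $\xi_{k,j}$ indicate that the current window is active, and let $U_{k,j}$ be the sum of $g$ over its completed pieces.
> 4. All agents use the model $p(h)=[\langle h,\theta+A^{-1}w_{k(h)}\rangle]_1$, where $w_0=0$ and
> $$w_k=\sum_{j=1}^J(3J-j)\,\frac{\xi_{k,j}}{\pi_{k,j}}\,U_{k,j}.$$
> 5. A selected example of type $0$ ends the epoch. After one of type $k\ge1$, its holder ends the epoch with probability $\kappa_k$. Independently for each $j$, it places a major cut with probability $q_j$ or a minor cut with probability $q_{j-1}-q_j$. After a major cut it draws the new window's activity.
> 6. The holder calls a *synchronization* if the epoch ends, an active window is cut, or a new active window opens.

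In a synchronization the holder alerts the root, and the root polls the tree. The agents sum up their new contributions to $\sum hh^\top$, to $\sum yh$, and to $\sum g$ for each type. The root broadcasts the totals and the coin outcomes, drawing the initial activities itself if a new epoch begins. This takes $4\Delta$ rounds.

Active windows open and are cut only at synchronizations, so every agent can compute the model. Unannounced cuts have no effect on it. The work per round is polynomial in $d$ and $\log T$ for each incident edge.

**Theorem 4.** *Under Assumptions 1 and 2, for every agent $i$ and every $u\in\mathbb R^d$,*
$$\mathbb E\,\mathrm{Reg}_{T,i}(u)=O\big(\|u\|^2+N\Delta d\log^2T\big).$$
*The expected number of synchronizations is $O(d\log^5T)$. Each sends at most four messages of $O(d^2+\log^2T)$ numbers over each tree edge, and no other messages are sent.*

Since $\Delta=O((1-\sigma_2)^{-1/2}\log N)$ (Chung et al., 1994), the regret bound is at most $O(\log N)$ times that of Qiu et al. (2026). Their bound is deterministic. Ours holds in expectation, and the next theorem shows that this is unavoidable.

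**Theorem 5.** *Let $N=2$ and $d=1$, and let $C\ge1$ be an integer such that $16C$ divides $T$. Suppose that on every sequence a protocol sends messages in at most $C$ rounds in expectation. Then on some sequence, $\sup_u\mathrm{Reg}_{T,1}(u)=\Omega(T/C^2)$ with probability at least $1/4$.*

### 4.1 Analysis of Algorithm 2

Keeping $\theta$ fixed for an epoch costs at most $\|\sum g\|_{A^{-1}}^2$, while updating after every example would cost about $\sum\|g\|^2_{A^{-1}}$. The difference consists of correlations between earlier and later examples. The correction at level $j$ earns back, in expectation, the correlations at time scale $2^j$.

Most windows are inactive, and the active ones are amplified to compensate. The coefficients $3J-j$ decrease with $j$, so the gains telescope with a surplus at every level. This surplus pays for the variance caused by amplification. Appendix C gives the full proofs.

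## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- N. Agarwal, S. Kale, K. Singh, A. Thakurta. Differentially private and lazy online convex optimization. COLT, 2023.
- J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online conv optimization: no phase transition. NeurIPS, 2020.
- F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.
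- A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Trans. Comput. Theory, 2013.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- M. Kamp, M. Boley, D. Keren, A. Schuster, I. Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. ECML PKDD, 2014.
- W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- H. Luo, C.-Y. Wei, K. Zheng. Efficient online portfolio with logarithmic regret. NeurIPS, 2018.
- M. Peligrad, S. Utev, W. B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. Proc. AMS, 2007.
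- H. Qiu, M. Zhang, Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026.
- A. Rakhlin, K. Sridharan. Online nonparametric regression. COLT, 2014.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. NeurIPS, 2010.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- U. Sherman, T. Koren. Lazy OCO: online convex optimization on a switching budget. COLT, 2021.
- Y. Wan, G. Wang, W.-W. Tu, L. Zhang. Projection-free distributed online learning with sublinear communication complexity. JMLR, 2022.
- Y. Wan, T. Wei, M. Song, L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

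## A Auxiliary Lemmas

**Proof of Lemma 1.** Dividing $\mu$ and $v$ by $\lambda$, we may take $\lambda=1$. By adding a small constant to each $v_t$ and letting it tend to zero at the end, we may assume $v_t>0$ and $v(I)<n+1$.

*Step 1: change of time.* Let $V_t=v((s,t])$. Let $Z$ be the piecewise linear function with $Z(V_t)=\mu((s,t])$ for $s\le t\le s'$, constant after $V_{s'}$. It is $1$-Lipschitz.

For an integer $k\ge0$, let $\tau_k$ be the last $t\le s'$ with $V_t\le k$. By predictability, $\tau_k$ is a stopping time and $Z(k)$ is measurable with respect to $\mathcal G_k=\mathcal H_{\tau_k}$. Note that $\mathcal G_0=\mathcal H_s$.

For $m\ge1$, let $\omega_t$ be the fraction of $[V_{t-1},V_t]$ that lies in $[k,k+m]$. Then
$$Z(k+m)-Z(k)=\sum_t\omega_t\mu_t,\qquad\sum_t\omega_tv_t\le m.$$
For each $z\in(0,1)$, the set $\{t:\omega_t>z\}$ is a predictable interval lying after $\tau_k$. Apply the hypothesis on each event $\{\tau_k=r\}$ and integrate over $z$. This gives
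$$a\,\mathbb E[Z(k+m)-Z(k)\mid\mathcal G_k]\le1+a^2m.$$
Taking $a=\pm m^{-1/2}$,
$$\big|\mathbb E[Z(k+m)-Z(k)\mid\mathcal G_k]\big|\le2\sqrt m.\tag{2}$$

*Step 2: dyadic decomposition.* Fix an integer $1\le m\le n$. Choose $r$ with $m\le2^r<2m$, and let $H=\lceil\log_2n\rceil+1\ge r+1$. For a dyadic block $B=(k,k+2^j]\subseteq(0,2^r]$, put
$$Y_B=\mathbb E\big[Z(m\wedge(k+2^j))-Z(m\wedge k)\mid\mathcal G_k\big].$$
By (2), $|Y_B|\le2\cdot2^{j/2}$. Let $W_j$ be the sum of $Y_B$ over the blocks of length $2^j$. Then
$$Z(m)=(Z(m)-W_0)+\sum_{j<r}(W_j-W_{j+1})+W_r,\qquad|W_r|\le2\sqrt m.$$

The first bracket is a sum of $m$ conditionally centered variables, each lying in $[-1,1]$ before centering. In $W_j-W_{j+1}$, a block of length $2^{j+1}$ that starts at $k$ and has right half $B'$ contributes $Y_{B'}-\mathbb E[Y_{B'}\mid\mathcal G_k]$. These are $2^{r-j-1}$ martingale differences.

By Hoeffding's lemma, each of the $r+1$ brackets has moment generating function at most $\exp(\vartheta^22^r)$ at every real $\vartheta$. Hölder's inequality and $2\vartheta\sqrt m\le1+\vartheta^2m$ now give, for $\vartheta>0$,
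$$\mathbb E_se^{\vartheta|Z(m)|}\le2e\cdot\exp(3\vartheta^2H^2m).$$

*Step 3: conclusion.* We have $|\mu(I)|\le|Z(m)|+1$ for $m=\lfloor v(I)\rfloor$. Summing over the $n+1$ possible values of $m$, we get for $\vartheta\le1$
$$\mathbb E_s\exp\big(\vartheta|\mu(I)|-3\vartheta^2H^2v(I)\big)\le2e^2(n+1).$$
Take $\vartheta=\varepsilon/(3H^2)$. Jensen's inequality yields
$$|\mu(I)|-\varepsilon v(I)\trianglelefteq3H^2\log\big(2e^2(n+1)\big)/\varepsilon.\qquad\blacksquare$$

The next lemma is a form of the classical energy inequality for increasing processes.

**Lemma 4.** *If $A_t,B_t\ge0$ are predictable and $A_t-B_t$ is $m$-capped, then $A(I)-2B(I)\trianglelefteq2m$.*

*Proof.* Let $U_t=\max_\tau\mathbb E_t(A-B)((t,\tau])$, where the maximum is over stopping times $t\le\tau\le s'$. Then $0\le U_t\le m$ and $U_{t-1}\ge A_t-B_t+\mathbb E_{t-1}U_t$. Hence
$$\mathbb E_{t-1}[m+U_t]\le(m+U_{t-1})\Big(1-\frac{A_t-B_t}{m+U_{t-1}}\Big)\le(m+U_{t-1})\,e^{-(A_t-2B_t)/(2m)}.$$
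So $(m+U_t)\exp\big((A-2B)((s,t])/(2m)\big)$ is a supermartingale. It starts at no more than $2m$, and its first factor is at least $m$. ∎

**Lemma 5.** *Suppose that for every finitely supported $\mathbb P$, some deterministic learner makes at most $C$ updates on every sequence and has $\mathbb P(\mathrm{Reg}_T\le R)\ge1-\delta$. Then some randomized learner makes at most $C$ updates and, on every sequence, has $\mathrm{Reg}_T\le R$ with probability at least $1-\delta$.*

*Proof.* A deterministic learner assigns a prediction to each pair of a history and a feature, so it is a point in a compact product space. Making more than $C$ updates on some sequence is witnessed by finitely many pairs of unequal coordinates, which is an open condition. The learners with at most $C$ updates therefore form a compact set $\mathcal S$. For each sequence $z$, the subset $G_z\subseteq\mathcal S$ with regret at most $R$ on $z$ is closed.

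Given finitely many sequences, there are finitely many patterns of membership in their sets $G_z$. Von Neumann's theorem then gives a probability measure $\nu$ on $\mathcal S$ with $\nu(G_z)\ge1-\delta$ for all of them. Each such constraint is closed in the weak-\* compact set of Radon probability measures on $\mathcal S$. By the finite intersection property, one measure satisfies every constraint. ∎

## B Omitted Details from Section 3

For the logarithmic loss, *smoothing* a model means mixing in the uniform distribution with weight $T^{-2}$. This makes the model admissible and adds at most $2/T^2$ to each loss.

**Proof of Lemma 2.** Fix $r\ge s$, an atom of $\mathcal H_r$, and a predictable interval $I'\subseteq(r,s']$. On this atom and for $t\in I'$, replace $p_t$ by $\Psi p_t$, clipped to $[0,1]$ or smoothed.

The new sequence is predictable and admissible. Clipping does not increase the loss, and smoothing adds at most $2/T\le2\lambda$ in total. The new sequence can update only where $p$ does, at the first round of $I'$, and at the first round after $I'$. Optimality in (1) gives (a).

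If instead we replace $p_t$ by $f$, no smoothing is needed, and the number of updates increases by at most $2-\chi(I')$. This gives (b). ∎

**Proof of Lemma 3.** For each loss we find predictable $v_t\ge0$ such that
$$D(I)+\tfrac14v(I)\trianglelefteq O(\lambda b\log^3T),\tag{3}$$
$$-X_t-5v_t\ \text{ is }4b\lambda\text{-capped}.\tag{4}$$
Adding (4) to Lemma 2(b) shows that $\lambda\chi_t-5v_t$ is $6b\lambda$-capped. By Lemma 4,
$$\lambda\chi(I)-10v(I)\trianglelefteq12b\lambda.\tag{5}$$
Adding $\frac1{40}$ of (5) to (3) then proves the lemma.

*Square loss.* A *test* is an $\mathcal H_s$-measurable rule $G$ that assigns to each model a function with values in $[-1,1]$. Given a test, write
$$g_t=G(p_t)(x_t),\quad r_t=y_t-p_t(x_t),\quad\mu_t=\mathbb E_{t-1}[r_tg_t],\quad v_t=\mathbb E_{t-1}g_t^2.$$
The map $\Psi p=p+aT^2G(p)$ gains $2aT^2r_tg_t-a^2T^4g_t^2$ in round $t$. Also $2T^2|\mu_t|\le T^4v_t+1$. By Lemma 2(a), Lemma 1 therefore applies to the pair $(2T^2\mu_t,\ T^4v_t+1)$, with cap $4\lambda$ and $n=T^6$.

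For $0<\varepsilon\le T$, apply it with parameter $\varepsilon/T^2$ and divide by $T^2$. The added constants contribute at most $\varepsilon/T^3\le\lambda/\varepsilon$, so
$$2|\mu(I)|-\varepsilon v(I)\trianglelefteq O(\lambda\log^3T)/\varepsilon.\tag{6}$$

Now take $G(p)=f-p$. Then $X_t=2r_tg_t-g_t^2$ and $X_t^2\le4g_t^2$, so $D_t\le2\mu_t-v_t/2$. Thus (6) with $\varepsilon=1/4$ gives (3). The map $\Psi p=p-G(p)$ gains $-X_t-2g_t^2$, which gives (4).

*Logarithmic loss.* For a feature $x$ and an admissible model $p$, let $g(y)=\log\frac{f(y\mid x)}{p(y\mid x)}\in[-b,b]$, and write $E_p$ for the mean over $y\sim p(\cdot\mid x)$. Then $X_t=g(y_t)$ at $(x_t,p_t)$. Put
$$\mathrm{KL}=-E_pg=E_p[e^g-1-g],$$
and let $v_t=\mathbb E_{t-1}\mathrm{KL}$, evaluated at $(x_t,p_t)$. Since $e^g-1-g\ge\int_0^{|g|}(1-e^{-z})\,dz$,
$$E_p\int_0^{|g|}\min\{z,1\}\,dz\le2\,\mathrm{KL},\qquad E_pg^2\le4b\,\mathrm{KL}.\tag{7}$$

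We use $e^z\le1+z+z^2$ for $|z|\le1$. The map $\Psi p\propto pe^{-g/b}$ gains
$$-g(y_t)/b-\log E_pe^{-g/b}\ge(-X_t-5\,\mathrm{KL})/b,$$
which gives (4).

To prove (3), fix $z\in(0,b)$ and a sign, and let $B=\{y:\pm g(y)>z\}$. Put
$$n_t=\mathbb P(y_t\in B\mid\mathcal H_{t-1}),\qquad m_t=\mathbb E_{t-1}\,p_t(B\mid x_t).$$
For $|a|\le1$, the map $\Psi p\propto pe^{a\mathbf 1_B}$ gains at least $a\mathbf 1_B(y_t)-(a+a^2)p_t(B\mid x_t)$. So Lemma 1 applies to the pair $(n_t-m_t,\ n_t+m_t)$, with cap $4\lambda$ and integer parameter $T^2$. Apply it with $\varepsilon/4$ and use $n(I)+m(I)\le|n(I)-m(I)|+2m(I)$. For $\varepsilon\le1$ this gives
$$|n(I)-m(I)|-\varepsilon\,m(I)\trianglelefteq O(\lambda\log^3T)/\varepsilon.$$

Let $W=\sum_\pm\int_0^b|n(I)-m(I)|\,dz$. The range $z\le T^{-2}$ contributes at most $2/T\le2\lambda$. On the remaining range, take $\varepsilon=\min\{z,1\}/10$ and integrate. The integral of $1/\varepsilon$ is $O(b)$, so (7) yields
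$$W-\tfrac15v(I)\trianglelefteq O(\lambda b\log^3T).$$
Writing $g$ and $g^2$ as integrals over their level sets, and using (7) again,
$$\sum_{t\in I}\mathbb E_{t-1}X_t\le W-v(I),\qquad\sum_{t\in I}\mathbb E_{t-1}X_t^2\le2bW+4b\,v(I).$$
Hence $D(I)+\frac14v(I)\le\frac54\big(W-\frac15v(I)\big)$, which gives (3). ∎

The next lemma adds up the stages. Let $\chi^i_t$ be the update indicators of $p^{\lambda_i}$, and let $i(t)$ be the stage of round $t$.

**Lemma 6.** *Fix a sequence in the support of $\mathbb P$. Suppose that $M\ge1$ and numbers $a^i_t\ge-b$ satisfy*
$$a^i(I)\le2^iM\big(1-3\chi^i(I)/n\big)$$
*for all $i\le i^*$ and all intervals $I$. Then stage $i^*$ never ends, and $\sum_ta^{i(t)}_t\le M$.*

*Proof.* A completed stage $i$ has $\chi^i(I)=n$, so it contributes at most $-2^{i+1}M$. For $i=i^*$ this is less than $-bT$, which is impossible. An unfinished stage $i$ contributes at most $2^iM$. If $i\ge1$, stage $i-1$ cancels this amount. ∎

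**Proof of Theorem 1.** Let $\Lambda=1+\log\big(2(i^*+1)T^2|\mathcal F|/\delta\big)$. If $\Gamma\Lambda>T$, the stated budget permits an update in every round. Exponential weights then has regret at most $2\log|\mathcal F|$ for either loss (Cesa-Bianchi and Lugosi, 2006, Section 3.3). So assume $\Gamma\Lambda\le T$, which implies $i^*=O(\log T)$.

For the logarithmic loss, smooth every comparator, at a cost of at most $1$ in regret. Fix $\mathbb P$ and run Algorithm 1 with $\lambda_0=1/(\Gamma\Lambda)$ and $n=\lceil120\Gamma\Lambda\rceil$. The number of updates is as stated.

By Lemma 3 and a union bound, with probability at least $1-\delta/2$,
$$D^i(I)\le\lambda_i\Gamma\Lambda-\tfrac{\lambda_i}{40}\chi^i(I)\le2^i\big(1-3\chi^i(I)/n\big)$$
for all $f\in\mathcal F$, $i\le i^*$ and $I$, where $D^i$ refers to $p^{\lambda_i}$ and $f$.

Now define $X_t$ and $D_t$ from the models that Algorithm 1 plays. The stage $i(t)$ is predictable, so on this event Lemma 6 gives $D([T])\le1$ for every $f$. Since $|X_t|\le b$,
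$$\mathbb E_{t-1}e^{X_t/(8b)}\le e^{D_t/(8b)}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $f$ satisfies
$$X([T])\le D([T])+8b\log(2|\mathcal F|/\delta).$$
Combining the two events and applying Lemma 5 finishes the proof. ∎

**Proof of Theorem 2.** We may assume $\Gamma\le T$, since otherwise $T$ is bounded by a constant.

*Step 1: experts that seldom change.* Fix $0\le j\le J$, let $\alpha=2^{-j}$, and consider the grid $\alpha\mathbb Z\cap[0,1]$. For $V\subseteq\mathcal F$ and a grid point $a$, let
$$V(x,a)=\{f\in V:|f(x)-a|\le\alpha/2\}.$$
The *model of $V$* maps $x$ to a grid point maximizing $\mathrm{fat}_\alpha(V(x,a))$, where the empty set has dimension $-1$.

An expert is specified by a list of at most $d_j$ pairs $(t,a)$ with distinct times. It starts with $V=\mathcal F$. In an unlisted round it outputs the model of $V$. In a listed round it outputs the constant $a$ and then replaces $V$ by $V(x_t,a)$. There are $\exp(O(d_j\log T))$ experts. Each is predictable and can change only at $2d_j$ or fewer deterministic times.

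For every $f\in\mathcal F$ and every sequence, some expert $e^j$ satisfies $|e^j_t(x_t)-f(x_t)|\le2\alpha$ for all $t$. If $d_j=T$, list every round. Otherwise, list a round exactly when the model of $V$ errs by more than $2\alpha$. In both cases use the grid point nearest to $f(x_t)$.

In the second case, the listed point is at least $2\alpha$ from the maximizer. The two corresponding subclasses cannot both have dimension $\mathrm{fat}_\alpha(V)$, since together they would shatter a deeper tree. Each listed round therefore lowers the dimension of $V$, while $f$ stays in $V$. So the list has at most $d_j$ entries.

*Step 2: chaining.* Let $k$ attain the minimum in $\mathfrak R_T$. Fix $\mathbb P$ and $\lambda\ge1/\Gamma$, and let $p=p^\lambda$. Put $g^k=e^k-p$. For $j>k$, let $g^j$ be $e^j-e^{j-1}$ clipped to $[-6\cdot2^{-j},6\cdot2^{-j}]$. As before, $g^j_t$ is the value at $x_t$.

For the experts that track $f$, clipping is inactive on the observed features. Using $(f-p)^2\ge\frac12(g^k)^2-(f-e^k)^2$, we obtain
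$$\ell_t(p_t)-\ell_t(f)\le\Big(2r_tg^k_t-\tfrac12(g^k_t)^2\Big)+\sum_{j>k}2r_tg^j_t+4\cdot4^{-k}+4\cdot2^{-J}.\tag{8}$$

Now fix arbitrary experts. On a deterministic interval $I$ in which the relevant experts cannot change, $g^j$ is a test. If $\varepsilon\sup|g|\le4$, then
$$\mathbb E_{t-1}e^{\varepsilon r_tg_t/4}\le\exp\big(\varepsilon\mu_t/4+\varepsilon^2v_t/16\big),$$
so $\sum_I2r_tg_t-2\mu(I)-\frac\varepsilon2v(I)\trianglelefteq8/\varepsilon$. Add (6) with $\varepsilon/2$ and use $\lambda\Gamma\ge1$. Provided also that $\varepsilon\le T$, we get
$$\sum_{t\in I}2r_tg_t-\varepsilon v(I)\trianglelefteq O(\lambda\Gamma)/\varepsilon.\tag{9}$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, we also have $\frac14v(I)-\frac12\sum_Ig_t^2\trianglelefteq\frac12$. For $g^k$, add this relation, (9) with $\varepsilon=1/8$, and $\frac1{80}$ of (5):
$$\sum_{t\in I}\Big(2r_tg^k_t-\tfrac12(g^k_t)^2\Big)+\tfrac\lambda{80}\chi(I)\trianglelefteq O(\lambda\Gamma).\tag{10}$$

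For $j>k$, use (9) with $\varepsilon_j=2^{j-2}\sqrt{d_j/T}$, which satisfies both restrictions on $\varepsilon$. For this test, $\varepsilon_jv([T])\le9\cdot2^{-j}\sqrt{Td_j}$.

*Step 3: union bound.* At level $j$, an arbitrary interval splits into $O(d_j)$ intervals of the kind above. Their conditional exponential moments multiply to at most $e^{O(d_j)}$. Take $\lambda_0=1/\Gamma$, and apply Markov's inequality with a union bound over experts, levels, intervals and prices $\lambda_i$.

With probability at least $1-\delta$, the left side of (10) is always $O(\lambda_i\Gamma d_k\log(T/\delta))$. On the same event, each sum $\sum_I2r_tg_t^j$ with $j>k$ is at most $O(\lambda_i\Gamma\,2^{-j}\sqrt{Td_j}\log(T/\delta))$. By (8), for all $f$, $i$ and $I$,
$$\sum_{t\in I}\big(\ell_t(p^{\lambda_i}_t)-\ell_t(f)\big)\le2^iM-\tfrac{\lambda_i}{80}\chi^i(I),\qquad 1\le M=O\big(\mathfrak R_T\log(T/\delta)\big).$$
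Lemma 6 with $n=\lceil240\Gamma M\rceil$ gives regret at most $M$, and Algorithm 1 makes $O(\Gamma M\log T)$ updates. Lemma 5 finishes the proof. ∎

### B.1 Omitted Details in Section 3.3

**Proof of Theorem 3.** (a) Let $\mathcal F=\{0,1\}^{[m]}$. Use $m$ segments of equal length, where segment $i$ repeats feature $i$ with one fresh uniform binary label. Some comparator has zero loss. Keeping the first prediction of every segment would cost at least $T/4$ in expectation. Each update saves at most $T/m$, so the expected regret is at least $T/4-CT/m\ge T/8$.

For (b) and (c), use a constant feature and rescale $[0,1]$ to $[-1,1]$. This multiplies losses by $4$ and turns the comparators into $\pm\sigma$, where $\sigma=1/(20C)$. The better comparator has loss
$$\sum_ty_t^2-2\sigma\Big|\sum_ty_t\Big|+\sigma^2T.$$
Write $a_t$ for the learner's prediction. It suffices to show regret at least $\sigma^2T$.

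(b) Use $n=100C^2$ segments of equal length, each with one fresh uniform sign as its label. Khintchine's inequality gives $\mathbb E|\sum_ty_t|\ge T/\sqrt{2n}$. The first prediction of a segment is independent of its sign, and $|a_t|\le\sigma$. Hence $\mathbb E\sum_ta_ty_t\le2\sigma CT/n$. The expected regret is at least
$$\frac{\sqrt2\,\sigma T}{\sqrt n}-\frac{4\sigma CT}{n}-\sigma^2T\ge\sigma^2T.$$

(c) Choose $y_t\in\{\pm1\}$ by a fixed rule with $a_ty_t\le0$ until $|\sum y_t|\ge\sigma T$, and use label $0$ afterwards. This threshold is reached. Otherwise some $T/(C+1)\ge2\sigma T$ consecutive rounds would share one model and one label, and the sum would leave $(-\sigma T,\sigma T)$. The learner loses at least $\sum_ty_t^2$, and the better comparator loses at most $\sum_ty_t^2-\sigma^2T$. ∎

## C Omitted Details from Section 4

**Proof of Theorem 4.** We first analyze one copy, conditional on its selected examples. Fix an epoch and condition on everything before it. Then $A$ and $\theta$ are fixed, and so are the type and the vector $g$ that each later example would have in this epoch. In Steps 1 and 2, $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ denote the norm and inner product given by $A^{-1}$.

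*Step 1: comparison with ridge regression.* Let $\phi(z)=z^2$ for $|z|\le2$, and $\phi(z)=4|z|-4$ otherwise. This function is convex, its derivative $2[z]_2$ is $2$-Lipschitz, and
$$(y-[z]_1)^2\le\phi(y-z)\le(y-z)^2\qquad(|y|\le1).$$
Let $e_t=y_t-\langle\theta,h_t\rangle$ and $c_t=c(h_t)$. The loss on an example of type $0$ is at most $4$. The loss on an example of type $k\ge1$ is at most
$$\phi(e_t)-2\langle g_t,w_k\rangle_*+2^{1-k}\|w_k\|_*^2.\tag{11}$$

Consider the minimum over $u$ of $\rho\|u\|^2$ plus the past square losses of $u$. During the epoch it grows by
$$\Pi=\min_v\Big\{v^\top Av+\sum_t(e_t-\langle v,h_t\rangle)^2\Big\}.$$
Drop the examples of type $0$, and bound the other terms below by tangents of $\phi$. If $S_k$ is the sum of $g_t$ over type $k$, this gives
$$\Pi\ge\sum_{t:\,k(h_t)\ge1}\phi(e_t)-\Big\|\sum_{k=1}^JS_k\Big\|_*^2\ge\sum_{t:\,k(h_t)\ge1}\phi(e_t)-J\sum_{k=1}^J\|S_k\|_*^2.\tag{12}$$

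*Step 2: the gain from one type.* Fix $k\ge1$ and omit it from subscripts. Sums over $t$ now run over the type-$k$ examples of the epoch, and $U_j$ and $w$ are evaluated just before example $t$.

Divide these examples into runs by cutting after each one independently with probability $q_j$. Define
$$Q_j=\mathbb E\sum_{\text{runs }B}\Big\|\sum_{t\in B}g_t\Big\|_*^2,$$
where the expectation includes the random end of the epoch. Thus $Q_0=\mathbb E\sum_t\|g_t\|_*^2$ and $Q_J=\mathbb E\|S\|_*^2$. At level $j$, the windows are runs with rate $q_j$ and the pieces are runs with rate $q_{j-1}$. Expanding the squared sum of each window gives
$$2\,\mathbb E\sum_t\langle g_t,U_j\rangle_*=Q_j-Q_{j-1}.$$
Activities are independent of the cuts and of the end of the epoch. Summation by parts therefore yields
$$2\,\mathbb E\sum_t\langle g_t,w\rangle_*=2JQ_J+\sum_{j=1}^{J-1}Q_j-(3J-1)Q_0.\tag{13}$$

Next, for runs with rate $q_j$, let $P_t$ be the sum over the examples that precede $t$ in its run. Given the past, the run ends after $t$ with probability at least $\max\{q_j,\kappa\}$. Each nonzero $P_t$ equals $P_{t'}+g_{t'}$ for its predecessor $t'$. Hence
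$$\mathbb E\sum_t\|P_t\|_*^2\le\mathbb E\sum_t\|P_t+g_t\|_*^2\le\frac{Q_j}{\max\{q_j,\kappa\}}.$$
The vector $U_j$ is the partial sum of the window minus that of the piece. Also $\max\{q_{j-1},\kappa\}\le2\max\{q_j,\kappa\}$, where the case $j=J$ uses $q_{J-1}\le\kappa$. It follows that
$$\frac1{\pi_j}\,\mathbb E\sum_t\|U_j\|_*^2\le\frac{4Q_j+2Q_{j-1}}{\kappa}.$$
If $\kappa<1$, the Cauchy–Schwarz inequality and the choice of $\kappa$ give
$$2^{1-k}\,\mathbb E\sum_t\|w\|_*^2\le2^{1-k}\cdot9J^3\sum_{j=1}^J\frac{4Q_j+2Q_{j-1}}\kappa\le\sum_{j=0}^JQ_j.$$
Subtracting this from (13),
$$\mathbb E\sum_t\Big(2\langle g_t,w\rangle_*-2^{1-k}\|w\|_*^2\Big)\ge JQ_J-3JQ_0.\tag{14}$$
If $\kappa=1$, the epoch has at most one example of this type. Then $w=0$ on it and $Q_J=Q_0$, so (14) still holds.

*Step 3: summing the epochs.* Let $Z=\sum_t\min\{1,c_t\}$, summed over the whole epoch. Since $\|g_t\|_*^2\le4c_t$, inequalities (11), (12) and (14) imply
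$$\mathbb E[\text{loss in the epoch}-\Pi]\le12J\,\mathbb EZ.$$

Each example ends the epoch with probability at least $\min\{1,c_t\}$, so at any time the expected remaining part of $Z$ is at most $1$. Each term of $Z$ is also at most $1$. Hence $\mathbb E(Z-1)_+\le2\,\mathbb P(Z>1)$, and so $\mathbb EZ\le3\,\mathbb E\min\{Z,1\}$.

The epoch increases $\log\det A$ by at least $\log(1+\sum_tc_t)\ge\frac12\min\{Z,1\}$. Therefore
$$\mathbb E\sum_{\text{epochs}}Z\le6d\log(1+T/\rho)=O(d\log T).\tag{15}$$
The increments $\Pi$ sum to at most $\rho\|u\|^2$ plus the total loss of $u$. The copy thus has expected regret at most $\rho\|u\|^2+O(d\log^2T)$ on its selected examples.

*Step 4: the network.* Pad the last block with examples $(0,0)$, on which all losses vanish. The model of a block is independent of which example is selected in that block. So the expected regret on the block is $NL$ times the expected regret on the selected example. Adding the two copies gives $2\|u\|^2+O(N\Delta d\log^2T)$.

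An example of type $0$ causes one synchronization. Given the earlier epoch boundaries, an example of type $k\ge1$ causes one with probability at most
$$\kappa_k+\sum_{j=1}^J(q_{j-1}+q_j)\pi_{k,j}\le(2J+1)\kappa_k=O(J^4)\,(c_t+1/T).$$
By (15), the expected total is $O(d\log^5T)$. ∎

**Proof of Theorem 5.** Let all features equal $1$, and use $n=16C$ segments of equal length. In segment $i$ the two agents see the constant labels $z_i$ and $-z_i$, where the $z_i$ are independent and uniform on $[-\frac12,\frac12]$. Choose one segment uniformly and an independent uniform sign $\varsigma$. In that segment, add $\varsigma/8$ to the label of agent 2.

Condition on the chosen segment, the earlier data, and the protocol's randomness. Let $B_j$ be the set of labels for which agent $j$ would send a message during the segment if it received none in that segment. The segment is silent exactly when neither label lies in its set.

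Without the shift, the communication bound implies that each label lies in its set with overall probability at most $C/n=1/16$. The shift changes the law of agent 2's label by $1/8$ in total variation. Hence the chosen segment is silent with probability at least $3/4$.

Let $a_t$ be the predictions that agent 1 would make in this segment if it received no message there. They are independent of $\varsigma$, so $\varsigma\sum_ta_t\le0$ with probability at least $1/2$. Both events occur with probability at least $1/4$.

Up to a term that does not depend on $a$, the global loss of a prediction $a$ is $2a^2-\varsigma a/4$ in the chosen segment and $2a^2$ elsewhere. When both events occur, the total for agent 1 is nonnegative. The best constant attains
$$\min_u\Big\{2u^2T-\frac{\varsigma uT}{4n}\Big\}=-\frac{T}{128n^2}.$$
Averaging over the data yields a fixed sequence with the stated property. ∎
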